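# Gap-Free Forgetting in Non-Stationary Streaming PCA: The ε² Law, up to Logarithms, for Non-Degenerate Noise without a Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy power method and Oja's algorithm multiply an initial subspace by a long product of independent random matrices. We show that, in any fixed dimension $p$, sampling noise alone separates the singular values of this product at a nearly optimal rate, even when the noise is discrete.

Take any deterministic sequence of matrices with bounded norms and inverses. Perturb it by independent noise of small size $\varepsilon$, with bounded third moments and uniformly non-degenerate covariance, for example random signs. Then each ratio $s_{k+1}/s_k$ of singular values of the product decays exponentially, at rate at least $c\,\varepsilon^2/\log^{3k(p-k)}(1/\varepsilon)$. The optimal order $\varepsilon^2$ was known for noise with a density.

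The same theorem covers independent observations with bounded sixth moments and uniformly non-degenerate fourth moments, whose laws may vary arbitrarily in time. Up to logarithms, Oja's algorithm with small step $\eta$ forgets its initialization at rate $\eta^2$ per sample. The noisy power method with large block size $B$ does so at rate $1/B$ per block. We prove that these orders cannot be improved.

## 1 Introduction

Streaming PCA maintains a $k$-dimensional subspace while reading observations $x_1,x_2,\ldots\in\mathbb R^p$. The standard algorithms output the column space of
$$PQ,\qquad P=g_L\cdots g_1,$$
where $Q$ is the initialization and the independent matrices $g_l$ are built from the observations.

Bienstock, Shukla and Yun (2019) studied this problem under a drifting covariance. Drift can undo the progress of any single iteration, so they analyzed the singular values of the whole product. Their error bound is the sum of a statistical term and an initialization term. The latter decays because $s_k(P)/s_{k+1}(P)$ grows exponentially. They proved this growth when the spectral gap of the covariance dominates both noise and drift, and they asked for a gap-free analysis.

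We give a gap-free bound for the initialization term. Without a gap, and with unrestricted drift, the environment can reverse every separation that it has created. Only the noise is left to separate the singular values. We determine, up to logarithms, how fast it must do so.

### 1.1 Our Contributions

- **A limit on forgetting.** Under isotropic dynamics, noise of size $\varepsilon$ cannot merge two runs at a rate above $C\varepsilon^2$ (Theorem 2.1).

- **A matching rate for non-degenerate noise.** Theorem 3.1 gives the rate $\varepsilon^2/\log^{3k(p-k)}(1/\varepsilon)$ for every $k$. The noise must not concentrate near an algebraic hypersurface of bounded degree. It may take finitely many values, and it may be confined to symmetric matrices. Corollaries 3.1 and 3.2 derive this hypothesis from moment conditions.

- **Amplification of noise.** Suppose a product of $n$ noisy factors stays well conditioned. We show that, with constant probability, it behaves like one factor with noise about $\varepsilon\sqrt n$. If it does not stay well conditioned, its effective rank falls. We alternate these two steps, losing a logarithmic factor each time the rank falls.

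The dimension is fixed throughout, and we do not estimate how the constants depend on it. The environment is chosen before the noise is drawn. We do not bound the statistical term.

### 1.2 Comparison with existing work

The analyses of Bienstock, Shukla and Yun (2019) and Bienstock et al. (2022) need a spectral gap, slow drift and a random start. The gap-free recovery bounds of Allen-Zhu and Li (2017) and Gu et al. (2026) concern a fixed covariance.

Atnip et al. (2023) proved that uniform additive noise opens all singular value gaps of an arbitrary bounded matrix sequence. They asked whether the rate is of order $\varepsilon^2$. Bednarski, DeWitt and Quas (2025) proved this for noise with a continuous, decaying density on the space of all matrices. Theirs is the closest result, and in its setting its rate is better than ours by the logarithmic factor.

Their argument conditions on the images of a $(k-1)$-plane and a $(k+1)$-plane, and uses the randomness that remains. For discrete noise these images can determine the noise completely. The density hypothesis also excludes the updates of streaming PCA, which are symmetric. We know of no published bound of order $\varepsilon^{2+o(1)}$ that covers all gaps, arbitrary well-conditioned matrix sequences and discrete noise.

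### 1.3 Other Related Work

For i.i.d. products, separation of all Lyapunov exponents is due to Guivarc'h and Raugi (1985) and Gol'dsheid and Margulis (1989). Goldsheid (2022) and Gorodetski and Kleptsyn (2022) separate the extreme singular values of non-stationary products. Drogin (2026) gives quantitative gaps for large transfer matrices with Gaussian blocks.

Several of our tools have known origins. Lemma 3.1 is a variant of the pivoting method of Gouëzel (2022), which Péneau (2024) developed for matrices. Our estimates along aligned products are forms of the avalanche principle of Goldstein and Schlag (2001). Lemma 3.2 uses the principle that a slowly spreading random walk is almost invariant, as in Benjamini et al. (2015) and Tao (2017). The semigroup $\mathcal G$ below is classical; see Neretin (1998).

### 1.4 Notation and preliminaries

We write $\|M\|$ for the operator norm, $s_i(M)$ for the $i$-th largest singular value, and $\operatorname{cond}(M)$ for the condition number. The distance $\operatorname{dist}(Q,Q')$ between $p\times k$ matrices is the sine of the largest principal angle between their column spaces. It is $0$ by convention if either matrix has rank below $k$. Likewise $s_{k+1}/s_k=0$ if $s_k=0$.

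The space $\mathcal S$ is either the space $\mathrm{Sym}$ of symmetric $p\times p$ matrices or the space of all $p\times p$ matrices. For a polynomial $f$, $\|f\|_{\mathcal S}$ is the maximum of $|f|$ on the unit ball of $\mathcal S$. Constants $c,C>0$ never depend on $\varepsilon$, on the length of a product, or on its deterministic factors. We put $\ell=\log(1/\varepsilon)$.

Let $V=\Lambda^k\mathbb R^p$. Put $\angle(v,v')=|v\wedge v'|/(|v||v'|)$, with the wedge taken in $\Lambda^2V$, and with value $0$ if a vector vanishes. On the Plücker vectors of two $k$-planes, $\angle$ is at least their distance.

Let $\mathcal G$ be the closure of $\{\lambda\,\Lambda^kg:\lambda\in\mathbb R,\ g\in\mathbb R^{p\times p}\}$. It is closed under products and transposition.

Let $E\subset F$ be subspaces of dimensions $a<k<b$. The Plücker vectors of the $k$-planes between them span a *cell of type* $(a,b)$. An orthonormal basis adapted to $E\subset F$ gives an isometry $\iota$ from $\Lambda^{k-a}\mathbb R^{b-a}$ onto the cell. A line spanned by a decomposable vector is a cell of type $(k,k)$. The possible dimensions of cells are $1=d_1<d_2<\cdots$, and there are at most $k(p-k)+1$ of them.

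For a block matrix, $\operatorname{Schur}(G)=G_{22}-G_{21}G_{11}^{-1}G_{12}$. The block $G_{11}$ may be empty.

## 2 Lower Bound

**Theorem 2.1 (Lower bound).** *Let $g_l=\lambda_l(I+Y_l)$ with $\lambda_l\ne0$. Suppose the $Y_l$ are independent and centered, with $\mathbb E\|Y_l\|^2\le\varepsilon^2\le1/8$. For each $1\le k<p$ there are $Q,Q'$ such that*
$$\mathbb E\operatorname{dist}(PQ,PQ')\ge\exp(-C(p)\,\varepsilon^2L).$$

**Proof.** Take orthonormal frames $Q=[E,u]$, $Q'=[E,u']$ and $F=[E,u,u']$. For invertible $P$,
$$\operatorname{dist}(PQ,PQ')=\frac{\operatorname{vol}(PE)\operatorname{vol}(PF)}{\operatorname{vol}(PQ)\operatorname{vol}(PQ')}.$$
The scalars $\lambda_l$ cancel. Condition on $\|Y_l\|\le1/2$ for all $l$, which has probability at least $(1-4\varepsilon^2)^L$. The $Y_l$ remain independent, now with $\|\mathbb EY_l\|\le4\varepsilon^2$ and $\mathbb E\|Y_l\|^2\le2\varepsilon^2$.

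Step $l$ changes each log-volume by $\operatorname{tr}(\Pi Y_l)+O(\|Y_l\|^2)$, where the projection $\Pi$ depends only on the past. So the expected log-distance is at least $-C\varepsilon^2L$. Jensen's inequality concludes. ∎

## 3 Forgetting without a Spectral Gap

Both algorithms have the following form.

> **Algorithm 1.** Start from a $p\times k$ matrix $Q_0$. For $l=1,\ldots,L$, let $Q_l$ be an orthonormal basis for the columns of $g_lQ_{l-1}$.
>
> *Noisy power method* (Hardt and Price, 2014): $g_l=B^{-1}\sum_{t=(l-1)B+1}^{lB}x_tx_t^\top$.
>
> *Oja's algorithm:* $g_l=I+\eta\,x_lx_l^\top$.

Call a random matrix $g$ *$(\varepsilon,\rho,D,\theta)$-noisy* if it can be written as
$$g=H\big(A+\varepsilon(X+Z)\big)H'$$
with $A,H,H'$ deterministic, $\|A\|\le1$ and $X\in\mathcal S$, so that every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb P\big(\|X\|\le1,\ \|Z\|\le\theta,\ |f(X)|\ge\rho\|f\|_{\mathcal S}\big)\ge\rho. \tag{1}$$

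**Theorem 3.1 (Forgetting).** *For every $p$ there is $D$, and for every $\rho>0$ there are $\theta,\varepsilon_0,c,C>0$, with the following property. Let $0<\varepsilon\le\varepsilon_0$. Let $g_1,\ldots,g_L$ be independent random $p\times p$ matrices, at least $m$ of which are $(\varepsilon,\rho,D,\theta)$-noisy. Then for all $1\le k<p$ and all fixed $Q,Q'$,*
$$\mathbb E\operatorname{dist}(PQ,PQ')+\mathbb E\,\frac{s_{k+1}(P)}{s_k(P)}\le C\exp\left(-\frac{c\,m\,\varepsilon^2}{\log^{3k(p-k)}(1/\varepsilon)}\right).\tag{2}$$

In the corollaries, all constants and thresholds depend only on $p$ and $M$.

**Corollary 3.1 (Additive noise).** *Let $g_l=A_l+\varepsilon X_l$, with $A_l$ deterministic and $\|A_l\|,\|A_l^{-1}\|\le M$. Let the $X_l$ be independent and centered, with $\mathbb E\|X_l\|^3\le M$ and covariance at least $I/M$ on $\mathbb R^{p\times p}$. For small $\varepsilon$, (2) holds with $m=L$.*

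This includes matrices of independent random signs. By Borel–Cantelli, the same rate holds almost surely as $L\to\infty$.

**Corollary 3.2 (Streaming PCA).** *Let the $x_t$ be independent, with $\mathbb E|x_t|^6\le M$ and $\operatorname{Var}(x_t^\top Sx_t)\ge\|S\|_F^2/M$ for all symmetric $S$. Run Algorithm 1 on the same stream from two fixed initializations. For the noisy power method with large $B$, and for Oja's algorithm with small $\eta$, the quantity $\mathbb E\operatorname{dist}(Q_L,Q_L')$ is at most*
$$C\exp\left(-\frac{cL}{B\log^{3k(p-k)}B}\right)\qquad\text{and}\qquad C\exp\left(-\frac{c\,\eta^2L}{\log^{3k(p-k)}(1/\eta)}\right)$$
*respectively.*

The hypotheses hold in the Gaussian spiked model with bounded signal and positive noise level, whatever the gap and drift. Any error bound proved from a favorable fixed start therefore extends to every start, at the cost of the term above. For isotropic observations, Theorem 2.1 shows that the orders $1/B$ and $\eta^2$ are optimal.

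We now describe the proof. Let $K$ be the dimension of the space of polynomials of degree at most $3p$ on $\mathbb R^{p\times p}$. Put
$$\chi=6^{-4}/(4K^2),\qquad \nu=\varepsilon^p.$$
The proofs fix, in this order, a constant $\kappa$, constants $\theta_1\ge\theta_2\ge\cdots$, and powers of $\varepsilon$ denoted $\tau_1=\nu^{10}\ge\tau_2\ge\cdots$. Nonzero scalar factors in a product are ignored. We use four objects.

**Patterns.** A *pattern* of amplitude $s\in[\varepsilon,1]$ and tolerance $\theta$ is a list of square matrices
$$G^\alpha=A+s(O_1X^\alpha O_2+Z^\alpha),\qquad \alpha=1,\ldots,K.$$
Here $\|A\|,\|X^\alpha\|\le1$ and $\|Z^\alpha\|\le\theta$. The matrix $O_1$ has orthonormal rows and $O_2$ has orthonormal columns. The $p\times p$ matrices $X^\alpha$ satisfy
$$\max_\alpha|f(X^\alpha)|\ge\kappa\|f\|_{\rm Sym}\quad\text{whenever }\deg f\le3p.\tag{3}$$
Multiplying by orthogonal matrices, or taking a square sub-block, preserves patterns.

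**Atoms.** A *$(d,\theta,\tau)$-atom* of amplitude $s$ is an invertible random element $t=t^\alpha$ of $\mathcal G$, with a uniform *label* $\alpha$. Each $t^\alpha$, suitably scaled, must lie within $\tau$ of a norm-one *model*
$$\bar t^{\,\alpha}\propto U\,\iota\,\Lambda^{k-a}(G^\alpha)\,\iota^\top W.$$
Here $U,W\in\mathcal G$, $\operatorname{rank}U\le d$, and $\iota$ parametrizes a cell of type $(a,b)$ with $a<k<b$. The list $(G^\alpha)$ is a pattern of amplitude $s$ and tolerance $\theta$. An atom has *level $n$* if its parameters are $(d_n,\theta_n,\tau_n)$.

**Flanks.** A *flank* is an invertible random $x\in\mathcal G$ with $\|x\|\le1$ and
$$\mathbb P\big(\|MxM'\|<\nu\|M\|\|M'\|\big)\le\chi\quad\text{for all }M,M'\in\mathcal G.\tag{4}$$

**Chains.** A *chain* is a product
$$\widehat P=W_m(x_mt_my_m)W_{m-1}\cdots(x_1t_1y_1)W_0$$
of independent atoms $t_i$, independent flanks $x_i,y_i$, and invertible deterministic $W_i\in\mathcal G$. Its *weight* is the sum of the squared amplitudes. For an interval $\mathcal I$ of indices, $P_{\mathcal I}$ is the subproduct from its first atom to its last. It excludes the two outer flanks.

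A random matrix *yields* an atom if its law dominates $c$ times a mixture of laws of such atoms. We can then reveal side information so that, with probability $c$, the matrix is conditionally an atom. In the remaining cases we reveal its value.

**Proof sketch of Theorem 3.1.** After conditioning, $\Lambda^kP$ is a chain of top level with weight of order $m\varepsilon^2$. Lemma 3.4 lets us lower the level while keeping a fraction $c/\ell^3$ of the weight. At level one the atoms have nearly rank one, and Lemma 3.1 aligns half of them.

To state that lemma, fix decomposable unit vectors $v,v'$. Place $x_0=y_{m+1}=\bar t_{m+1}=I$ at the ends of the chain. Let $M_{ij}$ be the product strictly between $x_i$ and $y_j$. For $1\le i<j\le m+1$, the link $(i,j)$ is *open* if
$$\|\bar t_j^{\,\alpha'}y_jM_{ij}x_i\bar t_i^{\,\alpha}\|\ge\nu^2\|M_{ij}\|\quad\text{for all }\alpha,\alpha'.$$
The link $(0,j)$ is open if $\|\bar t_j^{\,\alpha}y_jM_{0j}R\|\ge\nu^2\|M_{0j}R\|$ for all $\alpha$ and all $R\in\{I,vv^\top,v'v'^\top\}$.

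**Lemma 3.1 (Deletion).** *There is a random set of surviving atoms such that all links between consecutive survivors, including the ends $0$ and $m+1$, are open. Moreover:*

1. *Each atom survives with probability at least $3/4$.*
2. *At least $m/2$ atoms survive with probability at least $1-2^{-m}$.*
3. *Given the set, all flanks and all other labels, the labels of the survivors are independent and uniform.*

**Proof sketch.** Delete the endpoints of closed links, and count the possible families of deleted links.

In the next two lemmas, $\Omega$ and $1/\zeta$ are fixed positive powers of $1/\varepsilon$, up to constants. A *word* for a list $(h^\alpha)$ is a product of quotients $(h^\alpha)^{-1}h^{\alpha'}$. The symbol $\dagger$ stands for a singular value of a factor, meaning one that is not invertible.

**Lemma 3.2 (Insertion).** *Let $h_1,\ldots,h_q$ be independent, each uniform on a list of $K$ elements of $\mathrm{PGL}_r(\mathbb R)\cup\{\dagger\}$. Let $s_i>0$ and $w=\sum s_i^2$. Suppose that, with probability at least $1/2$, no $\dagger$ occurs and all $h_j\cdots h_1$ have condition number at most $\Omega$. Then there is $i$ such that the following hold, provided $N=\lfloor c\sqrt{w/\ell}/s_i\rfloor\ge1$.*

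1. *The list of $h_i$ contains no $\dagger$. Its words of length at most $N$ have condition number at most $4\Omega^2$.*
2. *Let $u^1,\ldots,u^K$ be any such words. On an enlarged probability space there is an event of probability at least $c$ on which*
$$h_q\cdots h_1Z=M'u^\alpha M,\qquad\|Z-I\|\le\zeta,$$
*and all $h_j\cdots h_1$ have condition number at most $4\Omega^3$. Given this event, $\alpha$ is uniform and independent of $(M,M')$.*

**Proof sketch.** The smoothed law of the product cannot flatten much. At some step it is therefore almost invariant.

**Lemma 3.3 (Amplification).** *Let $(G^\alpha)$ be a pattern of amplitude $s$ and tolerance $\theta_n$, where $n\ge2$. Let $r\ge2$, and let $h^\alpha\in\mathrm{PGL}_r(\mathbb R)$ equal $H\operatorname{Schur}(G^\alpha)H'$ whenever $G^\alpha_{11}$ is invertible. Suppose $N\ge C\ell$ and all words of length at most $N$ have condition number at most $4\Omega^2$. Then there are such words of the form $u^\alpha=\tilde H\tilde G^\alpha\tilde H'$, where $(\tilde G^\alpha)$ is an $r\times r$ pattern of tolerance $\theta_{n-1}$ and amplitude at least $cNs/\ell$.*

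**Proof sketch.** The quotients nearly preserve a Euclidean norm. A rank-one change of a matrix cannot rotate it without distorting it, so the quotients are close to the identity. Their effects then add along words.

**Lemma 3.4 (Dichotomy).** *Consider a chain of level $n\ge2$ in which the ranges of all the $U_i$ are cells of one type and of dimension $d=d_n$. Put $\tau'=\nu^3\tau_{n-1}$. Call an interval $\mathcal I$ thin if*
$$\mathbb P\big(s_d(P_{\mathcal I})\le(\tau')^{p^2}\|P_{\mathcal I}\|\big)\ge1/8.$$
*Suppose $\mathcal I$ has weight $w\le1/\varepsilon$ and is not thin. Then, for some subinterval $\mathcal I^*$, the product $P_{\mathcal I^*}$ yields a $(d,\theta_{n-1},\tau')$-atom of squared amplitude at least $cw/\ell^3$. In particular $w\le C\ell^3$.*

**Proof sketch.** The survivors of Lemma 3.1 act as a product of independent maps between cells. Apply Lemmas 3.2 and 3.3 to this product.

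## 4 Conclusion and Future Work

In fixed dimension, non-degenerate sampling noise makes streaming PCA forget its initialization under arbitrary oblivious drift. Up to logarithms, the worst-case rate is that of an isotropic stream, whether the data are continuous or discrete. It remains open to remove the logarithms and to find the dependence on $p$. A gap-free bound on the statistical term would also be needed for a full recovery guarantee.

## A Appendix

### A.1 Preliminary Results

**Lemma A.1 (Cells).** *Let $0\ne M\in\mathcal G$.*

1. *$M$ has decomposable top singular vectors. Its row space and range are cells of the same type $(a,b)$. It acts between them as a multiple of $\Lambda^{k-a}h$, with $h$ invertible. Conversely, every such map lies in $\mathcal G$.*
2. *If $0<\tau<1$ and $s_d(M)\le\tau^{p^2}\|M\|$, then some $M'\in\mathcal G$ of rank below $d$ has $\|M-M'\|\le\tau\|M\|$.*
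3. *The compression of $\Lambda^kg$ to the coordinate cell of type $(a,b)$ is $\det(G_{11})\,\Lambda^{k-a}\operatorname{Schur}(G)$. Here $G$ and $G_{11}$ are the leading blocks of $g$ of sizes $b$ and $a$, and $G_{11}$ is assumed invertible.*

**Proof.** Approximate $M$ using invertible $g$. Pass to a subsequence along which the singular vectors and the ratios $\omega_j=s_{j+1}(g)/s_j(g)$ converge. In the limiting bases, $\pm M/\|M\|$ is diagonal. Its entry at a $k$-subset $S$ is
$$\prod_j\omega_j^{\min(j,k)-|S\cap[j]|},$$
a monomial of degree below $p^2$.

Let $a$ be the largest $j\le k$ with $\omega_j\le\tau$, or $0$ if there is none. Let $b$ be the smallest $j\ge k$ with $\omega_j\le\tau$, or $p$ if there is none. Entries with $[a]\subset S\subset[b]$ exceed $\tau^{p^2}$, and all others are at most $\tau$.

Taking $\tau=0$ gives the description in item 1. Choosing $\omega_j\in\{0,1\}$ shows that projections onto cells lie in $\mathcal G$, which gives the converse. Truncating to the cell gives item 2. Item 3 is the Schur determinant formula applied to each minor. ∎

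The decomposable vectors in the cell of $E\subset F$ represent exactly the $k$-planes between $E$ and $F$. So a cell contained in it comes from a flag $E\subset E'\subset F'\subset F$.

**Lemma A.2 (Determinants).** *Let $A$ be square, let $O_1$ have orthonormal rows, and let $O_2$ have orthonormal columns. Some symmetric $X$ with $\|X\|\le1$ satisfies*
$$|\det(A+O_1XO_2)|\ge c\prod_i(1+s_i(A)),\qquad\|(A+O_1XO_2)^{-1}\|\le C.$$

**Proof.** Rotate $A$ to be diagonal, and divide row $i$ by $1+s_i(A)$. We obtain $\det(T+(I-T)O_1XO_2)$, with $T$ diagonal and entries in $[0,1]$. By compactness it suffices that this polynomial in $X$ is never identically zero.

Let $J=\{i:T_{ii}=0\}$. The term of degree $|J|$ is a nonzero multiple of $\det(O_1XO_2)_{JJ}$. Two subspaces of equal dimension are exchanged by a symmetric orthogonal matrix: reflect in the differences of their principal vectors. This choice of $X$ makes the minor nonzero.

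The bound on the inverse follows from $s_i(A+O_1XO_2)\le1+s_i(A)$. ∎

Let $n_e$ be the dimension of the space of polynomials of degree at most $e$ on $\mathcal S$.

**Lemma A.3 (Finite lists).** *Assume (1), and let $e\le D$ and $n\ge n_e$. Draw $n$ independent copies $(X^\alpha,Z^\alpha)$. With probability at least $\rho^n$, they all satisfy the norm bounds in (1), and*
$$\max_\alpha|f(X^\alpha)|\ge\kappa\|f\|_{\mathcal S}\quad\text{whenever }\deg f\le e,$$
*where $\kappa=\kappa(p,D,\rho)>0$. If $e=D$, then on this event each $f$ of degree at most $p$ satisfies $|f(X^\alpha)|\ge c\kappa\|f\|_{\mathcal S}$ for at least $n_{D-p}$ indices.*

**Proof.** At each of the first $n_e$ draws, apply (1) to a norm-one polynomial vanishing at the earlier points. For the remaining draws use $f=1$. Each of the first $n_e$ evaluation functionals is then at distance at least $c\rho$ from the span of the earlier ones. They are bounded, so their least singular value is bounded below. This is the first claim.

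If the second claim failed, some norm-one $F$ of degree at most $D-p$ would vanish at every index where $f$ is large. Since $\|fF\|_{\mathcal S}\ge c\|f\|_{\mathcal S}$ by compactness, $fF$ would contradict the first claim. ∎

### A.2 Proof of Lemma 3.1

Given $M_{ij}$, the link $(i,j)$ is closed with probability at most $4K^2\chi=6^{-4}$. To see this, apply (4) to $y_j$ and then to $x_i$, omitting a flank that belongs to an end. The link $(0,m+1)$ is always open.

Start from the list $0,1,\ldots,m+1$. While two neighbors have a closed link, take the leftmost such link and delete its endpoints, except $0$ and $m+1$. This procedure never inspects the label of a survivor, which proves item 3.

The deleted links do not cross, and each deleted atom is an endpoint of exactly one of them. The family is determined by marking each atom as a survivor, a left endpoint or a right endpoint. Unmatched endpoints are joined to the ends.

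Fix a possible family of $j$ links, and examine them in order of increasing length. The endpoint flanks of a link appear in no earlier link. So all $j$ links are closed with probability at most $6^{-4j}$.

Deleting $m/2$ atoms takes at least $m/4$ links. This has probability at most $3^m6^{-m}$, which proves item 2. A given deleted atom lies in a maximal deleted run of some length $j$, which contains endpoints of at least $j/2$ links. This has probability at most $\sum_jj\,3^j6^{-2j}<1/4$, which proves item 1. ∎

### A.3 Proof of Lemma 3.2

Use Haar measure on $\mathrm{PGL}_r(\mathbb R)$. Write $(hf)(x)=f(h^{-1}x)$ and $\dagger f=0$. Let $Z$ be independent and uniform on the classes of matrices within $\zeta$ of $I$, and let $f_0$ be its density. Define
$$f_i=\mathbf 1_{\{\operatorname{cond}\le2\Omega\}}\ \mathbb E[h_if_{i-1}].$$
This is the density of $h_i\cdots h_1Z$, killed on leaving the indicated set.

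The functions $f_i$ and the volume of that set are at most $e^{C\ell}$, and $\int f_i\ge1/2$. With $\beta=1+1/\ell$, it follows that
$$f_i^\beta\le Cf_i,\qquad c\le\int f_i^\beta\le C,$$
where the lower bound is Hölder's inequality.

For nonnegative numbers $z_1,\ldots,z_K$,
$$\frac1K\sum z_\alpha^\beta-\Big(\frac1K\sum z_\alpha\Big)^\beta\ge\frac c\ell\max_{\alpha,\alpha'}\big(z_\alpha^{\beta/2}-z_{\alpha'}^{\beta/2}\big)^2.$$
Indeed, scale the largest number to $1$ and use $(z^\beta)''\ge1/\ell$ on $(0,1]$. Integrating and summing over $i$ gives
$$\sum_i\max_{\alpha,\alpha'}\big\|h_i^\alpha f_{i-1}^{\beta/2}-h_i^{\alpha'}f_{i-1}^{\beta/2}\big\|_2^2\le C\ell .$$

Choose $i$ whose term is at most $C\ell s_i^2/w$, and put $\psi=f_{i-1}^{\beta/2}$. If the constant in $N$ is small, this term is at most $\|\psi\|_2^2/(4KN)^2$. The list has an invertible member, so it cannot also contain $\dagger$. By the triangle inequality, every word $u$ of length at most $N$ satisfies
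$$\|u\psi-\psi\|_2\le\|\psi\|_2/(4K).$$
The supports of $u\psi$ and $\psi$ therefore meet. This proves item 1.

By Cauchy–Schwarz, $\|u\psi^2-\psi^2\|_1\le\|\psi\|_2^2/(2K)$. Hence $\varphi=\min_\alpha(u^\alpha)^{-1}\psi^2$ has mass at least $\|\psi\|_2^2/2\ge c$. Also $u^\alpha\varphi\le Cf_{i-1}$ for every $\alpha$.

Let $M$ have density proportional to $\varphi$, and let $\alpha$ be independent and uniform. Then $f_{i-1}$ dominates $c$ times the law of $u^\alpha M$. We may thus couple so that, on an event of probability $c$, the walk has not been killed and $h_{i-1}\cdots h_1Z=u^\alpha M$.

Independently, with probability at least $1/2$, all $h_j\cdots h_i$ have condition number at most $\Omega^2$. Intersect the two events and put $M'=h_q\cdots h_i$. ∎

### A.4 Proof of Lemma 3.3

Write $\theta=\theta_n$. In Steps 2 to 5, constants in upper bounds depend only on $p$ and $\kappa$. We take $\theta_1$ small in terms of them.

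**Step 1: A nearly invariant Euclidean norm.** Normalize words to have determinant $\pm1$. Put $\mu_0=2\log(4\Omega^2)/N$, and consider the norm
$$v\mapsto\max_{|u|\le N}e^{-\mu_0|u|}|uv|,$$
where $|u|$ is word length. The maximum is attained with $|u|\le N/2$. So each quotient changes this norm by a factor of at most $e^{\mu_0}$.

Let $\Sigma=\int vv^\top dv$ over the unit ball of this norm. For each quotient $u$, the matrix $u\Sigma u^\top$ lies between $e^{-(r+2)\mu_0}\Sigma$ and $e^{(r+2)\mu_0}\Sigma$. Replace $h^\alpha$ by $\Sigma^{-1/2}(h^1)^{-1}h^\alpha\Sigma^{1/2}$. This changes $H,H'$ and conjugates all words. We may therefore assume
$$\operatorname{cond}(h^\alpha)\le1+\mu,\qquad\mu=C\ell/N.$$
By the hypothesis on $N$, we may also assume $\mu\le\theta^6$.

**Step 2: A normal form.** By Lemma A.2 there is a symmetric $X_0$ with $\|X_0\|\le1$ such that $G=A+sO_1X_0O_2$ has $\|G_{11}^{-1}\|\le C/s$. Put
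$$\Gamma=s\begin{pmatrix}G_{11}^{-1}&0\\0&0\end{pmatrix},\qquad N_1=\begin{pmatrix}-G_{21}G_{11}^{-1}&I\end{pmatrix},\qquad N_2=\begin{pmatrix}-G_{11}^{-1}G_{12}\\I\end{pmatrix}.$$
Then $\|\Gamma\|\le C$, and block elimination gives
$$\operatorname{Schur}(G+s\Delta)=N_1\big(G+s\Delta(I+\Gamma\Delta)^{-1}\big)N_2.$$
Orthonormalize the rows of $N_1$ and the columns of $N_2$, absorbing the factors into $H,H'$. Define
$$q(\Delta)=\det(I+\Gamma\Delta),\qquad \Phi(\Delta)=N_1\Delta(I+\Gamma\Delta)^{-1}N_2,\qquad \Delta^\alpha=O_1(X^\alpha-X_0)O_2+Z^\alpha.$$
Keep only the labels with $|q(\Delta^\alpha)|\ge\theta$. For these,
$$h^\alpha=H(A'+sT^\alpha)H',\qquad A'=N_1GN_2,\qquad T^\alpha=\Phi(\Delta^\alpha),$$
with $\|A'\|\le2$ and $\|T^\alpha\|\le C/\theta$. Since $q(0)=1$, (3) gives a label, which we call $0$, with $|q(\Delta^0)|\ge c$. For it, $\|T^0\|\le C$.

**Step 3: Interpolation.** The map $\Psi=q^3\cdot(1,\Phi,\Phi\otimes\Phi)$ is a polynomial in $\Delta$ of degree at most $3p$, with bounded coefficients. On bounded sets $|\Psi|\le C|q|$.

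Let $X$ be symmetric with $\|X-X_0\|\le c$, and put $\Delta=O_1(X-X_0)O_2$. By (3) and duality, evaluation at $X$ is a combination, with bounded coefficients, of the evaluations at the $X^\alpha$. Apply this to $\Psi$. Inserting the $Z^\alpha$ and dropping the discarded labels each cost $O(\theta)$. Dividing by $q(\Delta)^3\ge c$ gives, for $T=\Phi(\Delta)$,
$$(1,T,T\otimes T)=\sum_\alpha\lambda_\alpha(1,T^\alpha,T^\alpha\otimes T^\alpha)+O(\theta),\qquad\sum_\alpha|\lambda_\alpha|(1+\|T^\alpha\|)^2\le C.\tag{5}$$

Put $O_1'=N_1O_1$ and $O_2'=O_2N_2$. Take $X-X_0$ to be a multiple of $zz^\top$ and use the Sherman–Morrison formula. We find that (5) holds for all
$$T=t\,O_1'zz^\top O_2',\qquad |z|=1,\quad |t|\le c.$$

**Step 4: The noise is small relative to $A'$.** Put $h=HA'H'$, $y=s\|H\|\|H'\|$ and $m=\|h\|+y$. Let $F(T)$ be the traceless part of
$$(h+sHTH')^\top(h+sHTH').$$
Its non-constant coefficients are $O(ym)$. By Step 1, $\|F(T^\alpha)\|\le C\mu m^2(1+\|T^\alpha\|)^2$. So (5) gives
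$$\|F(T)\|\le C\mu m^2+C\theta\big(\|F(0)\|+ym\big).$$
The case $T=0$ absorbs the term $\|F(0)\|$.

Choose $z$ so that $Y=sHO_1'zz^\top O_2'H'$ has norm at least $y/2$. A bisector of the top right singular vector of $HO_1'$ and the top left singular vector of $O_2'H'$ does this. Taking coefficients in $t$, the traceless parts of
$$h^\top h,\qquad h^\top Y+Y^\top h,\qquad Y^\top Y$$
all have norm at most $C(\mu m^2+\theta ym)$.

Since $Y$ has rank one and $r\ge2$, the third bound gives $y\le m/2$. The first then gives $\operatorname{cond}(h)\le2$. For a rank-one matrix $R$, the traceless part of $R+R^\top$ has norm at least $\|R\|$. The second bound therefore gives $ym\le C(\mu m^2+\theta ym)$, so $y\le C\mu m$. Hence
$$s\|A'^{-1}\|\le y\|h^{-1}\|\le C\mu.\tag{6}$$
In particular $s\le C\mu$.

**Step 5: The words.** Put $A_\alpha=A'+sT^\alpha$. By (6), $\|A_0\|\le3$ and $s\|A_0^{-1}\|\le C\mu$. Up to conjugation by $H'$, the quotients $(h^0)^{-1}h^\alpha$ are
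$$A_0^{-1}A_\alpha=I+sA_0^{-1}(T^\alpha-T^0)=I+O(\mu/\theta).$$

Let $X$ be symmetric with $\|X\|\le1$. Decompose it spectrally, and subtract the case $T=0$ of (5) from the rank-one cases. This gives
$$O_1'XO_2'=\sum_\alpha\lambda_\alpha(T^\alpha-T^0)+O(\theta),\qquad\sum_\alpha|\lambda_\alpha|\le C.$$

Put $N'=\lfloor\theta^3/\mu\rfloor$ and $u=\prod_\alpha(A_0^{-1}A_\alpha)^{\lfloor N'\lambda_\alpha\rfloor}$. This word has length at most $CN'+K\le N$. Expanding the product,
$$A_0u=A_0+N's\Big(O_1'XO_2'+O\big(\theta+\tfrac1{N'\theta}+\tfrac{N'\mu}{\theta^2}\big)\Big).$$
The three errors come from interpolation, rounding and higher-order terms. Each is $O(\theta)$.

Let $X$ run through a fixed list of $K$ symmetric matrices satisfying (3); we take $\kappa$ small enough for one to exist. The matrices $A_0u/3$ form a pattern of tolerance $C\theta$ and amplitude $N's/3\in[s,1]$. Setting $\theta_n=\theta_{n-1}/C$ completes the proof. ∎

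### A.5 Proof of Lemma 3.4

Let $C_1$ be a large constant. If some atom in $\mathcal I$ has squared amplitude at least $w/(C_1\ell^3)$, take that atom as $\mathcal I^*$. Assume there is none.

**Step 1: Conditioning.** Put $\xi=\nu(\tau')^{p^2}$. Let $\mathcal E$ be the event that some prefix $\Pi$ of $P_{\mathcal I}$, ending at an atom, has $s_d(\Pi)\le\xi\|\Pi\|$.

Consider the first such prefix. Either it is $P_{\mathcal I}$, or $P_{\mathcal I}=Mx\Pi$ with a flank $x$ independent of the past and of $M$. In the second case, (4) gives $s_d(P_{\mathcal I})\le(\xi/\nu)\|P_{\mathcal I}\|$ with probability at least $1-\chi$. Since $\mathcal I$ is not thin, $\mathbb P(\mathcal E)\le1/7$.

Reveal the two end atoms and their inner flanks, and apply Lemma 3.1 to the interior atoms. Reveal the information in item 3 of that lemma, together with the label of the first survivor. By Markov's inequality, with probability at least $1/2-2/7$ both of the following hold:

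- the remaining survivors have weight at least $w/8$;
- $\mathcal E$ has conditional probability at most $1/2$.

Fix such an outcome and renumber the survivors. Then
$$P_{\mathcal I}\propto J_qt_qJ_{q-1}\cdots t_1J_0,\qquad\|J_i\|\le1,\qquad q\le\varepsilon^{-3},$$
with deterministic $J_i\in\mathcal G$. Openness gives $\|\bar t_{i+1}J_i\bar t_i\|\ge\nu^2$, where $\bar t_0=\bar t_{q+1}=I$.

**Step 2: Replacing atoms by their models.** Put $\Pi_j=t_jJ_{j-1}\cdots t_1J_0$. Define $\bar\Pi_j$ likewise from the models, with $\Pi_0=\bar\Pi_0=I$. Put $\xi_1=\xi^{10p}$, and define $\tau_n$ by $\sqrt{\tau_n}=\varepsilon^4\xi_1^3\nu^4\tau'$. We claim that
$$s_d(\bar\Pi_i)\ge\xi_1\|\bar\Pi_i\|\ \text{ for all }i<j\quad\Longrightarrow\quad\|\Pi_j-\bar\Pi_j\|\le\sqrt{\tau_n}\,\|\bar\Pi_j\|.\tag{7}$$

We argue by induction on $j$. For $1\le i<j$, the matrix $\bar\Pi_i$ has rank $d$. Its range is therefore that of $U_i$, which contains the range of $\bar t_i$. Thus, for every $M$,
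$$\|M\bar\Pi_i\|\ge\xi_1\|\bar\Pi_i\|\,\|M\bar t_i\|.\tag{8}$$
In particular $\|\bar\Pi_{i+1}\|\ge\xi_1\nu^2\|\bar\Pi_i\|$. Now write
$$\Pi_j-\bar\Pi_j=\sum_{i\le j}(\bar t_jJ_{j-1}\cdots\bar t_{i+1}J_i)\,(t_i-\bar t_i)\,J_{i-1}\Pi_{i-1}.$$
For $i<j$, (8) bounds the norm of the first factor by $\xi_1^{-1}\|\bar\Pi_j\|/\|\bar\Pi_{i+1}\|$. By induction, $\|\Pi_{i-1}\|\le2\|\bar\Pi_{i-1}\|$. So every term, including $i=j$, has norm at most $2\tau_n\xi_1^{-3}\nu^{-4}\|\bar\Pi_j\|$. Summing proves (7).

Outside $\mathcal E$, (7) and induction give $s_d(\bar\Pi_j)\ge(\xi/2)\|\bar\Pi_j\|$ for all $j$.

**Step 3: The reduced product.** Let $\mathcal C_j$ be the range of $U_j$. Let $(a,b)$ be the common type of these cells, and put $r=b-a\ge2$. For $j\ge2$, the map $\bar t_j^{\,\alpha}J_{j-1}$ sends $\mathcal C_{j-1}$ into $\mathcal C_j$. If it is invertible there, Lemma A.1 writes it as a multiple of $\Lambda^{k-a}h_j^\alpha$. Otherwise set $h_j^\alpha=\dagger$.

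The $h_j$ are independent. We have $\operatorname{cond}(h)\le\operatorname{cond}(\Lambda^{k-a}h)\le\operatorname{cond}(h)^p$. So outside $\mathcal E$, all $h_j\cdots h_2$ have condition number at most $\Omega=4/\xi^2$. Apply Lemma 3.2 with $\zeta=\sqrt{\tau_n}$ and with the amplitudes as the numbers $s_j$. It gives an index $i$, and $N\ge c\sqrt{C_1}\,\ell$.

We check that $h_i^\alpha$ has the form required in Lemma 3.3. Let $\iota$ parametrize the cell in the definition of the atom $t_i$. Consider $U_i\iota\iota^\top$, and $\iota\iota^\top W_iJ_{i-1}$ composed with the projection onto $\mathcal C_{i-1}$, where $W_i$ is the matrix $W$ of that atom. Both lie in $\mathcal G$ and have rank $d$.

By Lemma A.1, the row space of the first and the range of the second are cells of type $(a,b)$ inside the range of $\iota$. Choose orthonormal bases adapted to their two flags. Items 1 and 3 of Lemma A.1 then give $h_i^\alpha=H\operatorname{Schur}(G^\alpha)H'$. Here $(G^\alpha)$ is a sub-block of the rotated pattern of $t_i$.

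For $C_1$ large, Lemma 3.3 now supplies words $u^\alpha=\tilde H\tilde G^\alpha\tilde H'$. Their pattern has amplitude at least $cNs_i/\ell\ge c\sqrt{w/\ell^3}$.

**Step 4: The new atom.** Insert these words by item 2 of Lemma 3.2. On the resulting event, the hypothesis of (7) holds for all prefixes. Let $\iota_j$ parametrize $\mathcal C_j$. By (7), by (8) with $M=J_q$, and by $\|Z-I\|\le\zeta$, a multiple of $P_{\mathcal I}$ agrees with
$$J_q\,\iota_q\,\Lambda^{k-a}\big(M'\tilde H\,\tilde G^\alpha\,\tilde H'M\big)\,\iota_1^\top\,\bar\Pi_1$$
up to relative error $C\sqrt{\tau_n}/(\nu^2\xi_1^2)\le\tau'$. By Lemma A.1, this matrix has the form of a model.

Given $(M,M')$, draw one value of $P_{\mathcal I}$ for each $\alpha$ from its conditional law. Given these values, $P_{\mathcal I}$ has the law of the required atom. Take $\mathcal I^*=\mathcal I$. Since amplitudes are at most $1$, we also get $w\le C\ell^3$. ∎

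### A.6 Proof of Theorem 3.1

We show by induction on $n$ that a chain of level $n$ and weight $w$ satisfies
$$\mathbb E\angle(\widehat Pv,\widehat Pv')\le C\exp\big(-cw/\ell^{3(n-1)}\big)\tag{9}$$
for all decomposable unit vectors $v,v'$.

**Step 1: Level one.** Here $\bar t_i=a_ib_i^\top$ with unit vectors $a_i,b_i$. Apply Lemma 3.1 and write the chain as $J_qt_q\cdots t_1J_0$, as in A.5. Rescale $u=J_0v$ so that $|u|\le1$ and $|b_1^\top u|\ge\nu^2$; openness of the first link allows this.

Suppose $|b_i^\top u|\ge(\nu^2/2)|u|$, and put $u'=J_it_iu$. Openness and $\tau_1=\nu^{10}$ give
$$|b_{i+1}^\top u'|\ge(\nu^2/2)\max\big(|u'|,|b_i^\top u|\big).$$
At the last step they give $|u'|\ge(\nu^2/2)|b_q^\top u|$. So the final vector has norm at least $(\nu^2/2)^{q+1}$. The same holds for $v'$.

The wedge of the two final vectors has norm at most $\prod_i\|\Lambda^2t_i\|\le(2\tau_1)^q$. Hence $\angle\le4^{-q}$. The chain has at least $w$ atoms, so item 2 of Lemma 3.1 gives (9).

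**Step 2: Lowering the level.** Let $n\ge2$. Sort the atoms by the type of the range of $U_i$. Keep the class of largest weight, which is at least $w/p^2$. Condition on all other atoms and their flanks. If the kept type has dimension below $d_n$, the chain already has level $n-1$.

Otherwise, cut the chain from its start into successive shortest thin intervals $\mathcal I_1,\mathcal I_2,\ldots$, followed by a remainder. Apply Lemma 3.4 as each interval grows by one atom. It shows that every interval, and the remainder, has weight at most $C\ell^3$.

Each $\mathcal I_j$ has a subinterval $\mathcal I_j^*$ that yields a $(d_n,\theta_{n-1},\tau')$-atom of squared amplitude at least $c\,w(\mathcal I_j)/\ell^3$. If the last atom carries half the weight, use it. If not, apply Lemma 3.4 to the rest of $\mathcal I_j$, which is not thin.

The subproduct from the start of $\mathcal I_j^*$ to the end of $\mathcal I_{j+1}$ has the form
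$$P_{\mathcal I_{j+1}}\,y\,M\,x\,P_{\mathcal I_j^*},$$
with independent factors, where $x,y$ are flanks. With probability at least $c$, three things happen:

- $P_{\mathcal I_j^*}$ is conditionally an atom, with models $\bar t^{\,\alpha}$;
- the normalized $P_{\mathcal I_{j+1}}$ is within $\tau'$ of some $M'\in\mathcal G$ of rank at most $d_{n-1}$, by thinness and Lemma A.1;
- $\|M'yMx\bar t^{\,\alpha}\|\ge\nu^2\|M'\|\|M\|$ for all $\alpha$, by (4).

Since $C\tau'/\nu^2\le\tau_{n-1}$, the subproduct is then an atom of level $n-1$.

Do this for all odd $j$ or all even $j$, whichever carries more weight. The subproducts are disjoint, and their outer flanks have not been revealed. So the product is conditionally a chain of level $n-1$.

Its weight $w'$ dominates a sum of independent variables in $[0,1]$ with total mean at least $cw/\ell^3-C$. Therefore
$$\mathbb Ee^{-\lambda w'}\le Ce^{-c\lambda w/\ell^3}\qquad(0\le\lambda\le1).$$
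The induction hypothesis gives (9).

**Step 3: The initial chain.** Choose $D\ge3p$ with $n_{D-p}\ge(1-\chi)n_D$ for both choices of $\mathcal S$. Group the noisy factors into consecutive triples, and condition on all other factors.

Sample each noisy factor by first drawing a list of independent copies and then choosing a member uniformly. Use $K$ copies for the middle factor of a triple and $n_D$ copies for the outer two. Independently for each triple, all three lists satisfy Lemma A.3 with probability at least $c$. Condition on the lists, and on the values of the triples that fail.

We check that an outer factor gives a flank, after its factors $H,H'$ are absorbed into its neighbors. For decomposable unit vectors $u,u'$,
$$u^\top\Lambda^k\big(A+\varepsilon(X+Z)\big)u'=\varepsilon^k\det\big(A_0+O_1(X+Z)O_2\big),\qquad A_0=O_1AO_2/\varepsilon,$$
where $O_1^\top,O_2$ are frames of $u,u'$. Put $S=\prod_i(1+s_i(A_0))\ge1$.

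By Lemmas A.2 and A.3, the determinant without $Z$ has modulus at least $c\kappa S$ for a fraction $1-\chi$ of the list. Including $Z$ changes it by at most $C\theta S$. For small $\theta$, the matrix coefficient thus has modulus at least $c\varepsilon^k$ with probability at least $1-\chi$. Elements of $\mathcal G$ have decomposable top singular vectors. So (4) follows after normalization, once $\varepsilon_0$ is small.

The middle factor, with the deterministic factors between the two flanks, is an atom of top level and amplitude $\varepsilon$, provided $\theta$ is small. We may assume that all matrices involved are invertible. Indeed, there are finitely many of them, the bounds above leave room for a small perturbation, and $\angle$ is lower semicontinuous.

Apply (9) and average over the number of successful triples. Since $n-1\le k(p-k)$, this bounds $\mathbb E\angle(\widehat Pv,\widehat Pv')$, for $\widehat P=\Lambda^kP$, by the right side of (2). The bound on $\operatorname{dist}$ follows. Finally, summing over the coordinate basis $(e_S)$ of $V$,
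$$\frac{s_{k+1}(P)}{s_k(P)}=\frac{\|\Lambda^2\widehat P\|}{\|\widehat P\|^2}\le\sum_{S,S'}\angle(\widehat Pe_S,\widehat Pe_{S'}).$$
This proves (2). ∎

### A.7 Proof of Corollaries 3.1 and 3.2

**Normalized sums satisfy (1).** Let $Y_1,\ldots,Y_B\in\mathcal S$ be independent and centered, where $B\ge D$. Suppose their third moments are bounded above and their covariances are bounded below. Put $S=B^{-1/2}\sum Y_t$.

The possible laws of $S$ have weakly compact closure. By Lyapunov's central limit theorem, each law in the closure is either a non-degenerate Gaussian or the law of such a finite sum.

No nonzero polynomial $f$ of degree $e\le D$ vanishes on the support of one of these laws. For a finite sum, take the mixed difference of $f$ in $e$ of the summands. It is a multiple of the polarization of the top-degree part of $f$, evaluated at differences of support points. These differences span $\mathcal S$ for each summand, so the mixed difference cannot always vanish.

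Hence, for each law and each $f$ with $\|f\|_{\mathcal S}=1$, some $R$ satisfies
$$\mathbb P\big(\|S\|<R,\ |f(S)|>1/R\big)>1/R.$$
This condition is open in the law and in $f$, so by compactness one $R$ works for all of them. Thus $X=S/R$ satisfies (1) with a uniform $\rho$ and $Z=0$. After halving $\rho$, we may add any $Z$ with $\mathbb P(\|Z\|>\theta)\le\rho$.

**Additive noise.** Group the factors into blocks of length $D$. Within a block put $\bar A_l=A_l\cdots A_1$. The block product is
$$\bar A_D\Big(I+\varepsilon\sum_{l\le D}\bar A_l^{-1}X_l\bar A_{l-1}+\varepsilon Z\Big),\qquad\mathbb E\|Z\|\le C\varepsilon.$$
The summands satisfy the conditions above on the space of all matrices. So each block is noisy at a level proportional to $\varepsilon$.

**Streaming PCA.** Take $\mathcal S=\mathrm{Sym}$ and $Y_t=x_tx_t^\top-\mathbb Ex_tx_t^\top$. A factor of the noisy power method equals its bounded mean plus $B^{-1/2}S$. It is therefore noisy at a level proportional to $B^{-1/2}$.

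A product of $D$ factors of Oja's algorithm equals
$$I+\eta\sum_t\mathbb Ex_tx_t^\top+\eta\Big(\sum_tY_t+Z\Big),\qquad\mathbb E\|Z\|\le C\eta.$$
It is therefore noisy at a level proportional to $\eta$.

Theorem 3.1 now gives all three bounds. ∎
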